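# The Size of Convex Distributional Lifts for Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric distributional lifting replaces a discrete problem by the task of fitting a parameterized distribution to a reference measure. Under the reverse Kullback-Leibler divergence, this task is convex when the parameterization is log-concave. We ask how many parameters such a family needs to approximate the references of all binary linear programs with $n$ variables and bounded inequality coefficients. Equalities cost only $O(n^2)$ parameters. For multidimensional knapsack, $2^{\tilde\Theta(\sqrt n)}$ parameters are necessary and sufficient, and every convex lift of polynomial size has nearly linear error. With a single inequality, convex lifts differ exponentially from one another. Every logit family, whatever its features, needs $2^{\Omega(\sqrt n)}$ parameters to reach error $O(\log n)$. Replacing the exponential by a softplus function preserves convexity and reaches this error with $O(n^2)$ parameters, and no convex lift of polynomial size achieves $o(\log n)$. The lower bounds are unconditional and allow parameters of any magnitude.

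## 1 Introduction

Many methods for discrete optimization search over probability distributions on solutions. Wei and Liang [1] organize these methods as *parametric distributional lifting* (PDL), in which a family $\pi_\theta$ is fitted to a reference measure that favors good solutions. Their Theorem 2 shows that the fit is a convex problem, for a range of divergences, whenever each $\pi_\theta(x)$ is log-concave in $\theta$. Their Corollary 5 then gives a sampling guarantee, provided that the optimal value of the lifted problem is small.

Convexity and a small optimal value are easy to obtain separately. Product distributions give a convex problem with $n$ parameters, but fit constrained references poorly. Using the constraint matrix itself as the parameter gives an arbitrarily good fit, but loses convexity. This suggests a distributional counterpart of the extension complexity question for polytopes [2]: *how many parameters does a convex lift need in order to fit the references of a whole problem class?*

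We answer this question for binary linear programs with bounded inequality coefficients. First, multidimensional knapsack requires $2^{\Omega(\sqrt n)}$ parameters in every convex lift (Theorem 2), and polynomial logits match this exponent up to logarithmic factors (Proposition 2). Second, logit families already pay this price when a single inequality is added to a system of equalities (Theorem 3). Third, the latter cost is avoidable. A softplus parameterization with quadratic features is convex and has error $O(\log n)$ (Theorem 1), which is optimal at polynomial size (Theorem 4). To our knowledge, this is the first exponential separation in Kullback-Leibler (KL) approximation between exponential families and general models with concave log-likelihood. Table 1 collects the bounds.

| Inequalities | Error at polynomial size: logit | Error at polynomial size: any convex lift | Size for error $O(\log n)$: logit | Size for error $O(\log n)$: any convex lift |
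|---|---|---|---|---|
| $0$ | $0$ | $0$ | $O(n^2)$ | $O(n^2)$ |
| $1$ | $\tilde\Theta(n)$ | $\Theta(\log n)$ | $2^{\tilde\Theta(\sqrt n)}$ | $O(n^2)$ |
| $n$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ | $2^{\tilde\Theta(\sqrt n)}$ | $2^{\tilde\Theta(\sqrt n)}$ |

*Table 1: Best worst-case performance, with arbitrary equalities and inequality coefficients bounded by a constant $W\ge2$. Polynomial size means at most $n^C$ parameters for a fixed $C\ge2$.*

Section 2 defines convex lifts and their error, and Section 3 discusses earlier work. Section 4 gives the constructions, Section 5 gives the lower bounds, and Section 6 concludes. All proofs appear in Appendix A.

**Notation.** Let $\mathcal X:=\{0,1\}^n$, let $U_S$ be the uniform distribution on $S$, and let $[l:u]$ be the set of integers from $l$ to $u$. We write $\mathbb I$ for indicators and set $t_\pm:=\max\{\pm t,0\}$. Inequalities between measures are pointwise. Logarithms are natural, and $\tilde\Theta$ and $\tilde O$ hide powers of $\log n$.

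## 2 Convex Lifts and Their Approximation Error

The tail reference of a binary program is uniform on the feasible points whose cost is below a threshold. Such references are supported on sets of the following form.

**Definition 1 (Target Set).** The class $\mathcal S(n,m,W)$ consists of all nonempty sets
$$S=\{x\in\mathcal X \mid Ax\le b,\ A'x=b'\}$$
with integer data, where $A$ has at most $m$ rows and entries of absolute value at most $W$. The equalities are unrestricted.

An objective threshold counts as one inequality, or as an equality when it equals the optimal value. Thus $m=1$ covers the tail references of equality-constrained programs with bounded costs. It also covers the feasible and optimal sets of programs with one side constraint, such as the covering-constrained assignment problem of [1].

**Definition 2 (Convex Lift).** A *convex lift of size $d$* is a family of distributions $\pi=(\pi_\theta)_{\theta\in\Theta}$ on $\mathcal X$, with $\Theta\subseteq\mathbb R^d$ convex, such that $\theta\mapsto\pi_\theta(x)$ is log-concave for every $x$. It is a *logit family* if
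$$\pi_\theta(x)\propto\exp\big(\varphi_0(x)+\langle\theta,\varphi(x)\rangle\big)$$
for some $\varphi_0:\mathcal X\to\mathbb R$ and $\varphi:\mathcal X\to\mathbb R^d$. Its *error* on a nonempty set $S$ is
$$D^\star(\pi,S):=\inf_{\theta\in\Theta}\mathrm{KL}(U_S\|\pi_\theta).$$

As with extended formulations, the family is chosen before the instance. The following proposition explains the name and the role of the error.

**Proposition 1.** *A family on a convex domain makes $\mathrm{KL}(U_S\|\pi_\theta)$ convex in $\theta$ for every $S\in\mathcal S(n,m,W)$ if and only if it is a convex lift. Moreover, $D=\mathrm{KL}(U_S\|\pi_\theta)$ satisfies*
$$\pi_\theta(S)\ge e^{-D},\qquad \chi^2(U_S\|\pi_\theta)\ge e^{D}-1.$$

Hence error $O(\log n)$ allows a polynomial batch to hit the target. Larger error forces the importance ratios used in PDL gradient estimates to have superpolynomial variance at every $\theta$. The uniform distribution always has error at most $n\log2$.

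**Remark 1.** The proof of [1, Theorem 2] expresses each divergence covered there as $D_\phi(\mathbb P\|\pi_\theta)=\mathbb E_{\mathbb P}\,G(\log(\mathbb P/\pi_\theta))-G(0)$, where $G$ is convex and $G'(0)=\int_0^1t\phi''(t)\,dt$. Consequently $D_\phi\ge G'(0)\,\mathrm{KL}$, and our lower bounds apply to all such divergences with $G'(0)>0$.

## 3 Existing Bounds and Techniques

### 3.1 Approximation by Exponential Families

Rauh [3] proved that every $d$-dimensional exponential family on $N$ points misses some distribution by at least $\log(N/(d+1))$ in KL divergence; see also [4]. That distribution is unrestricted, and Proposition 2 shows that the bound fails for the references studied here.

Work on the softmax bottleneck [5, 6] uses the rank of log-probability matrices to limit exact or least-squares representation. Ganea et al. [6] increase this rank through nonlinear transformations. KL error is harder to bound from below, because logits outside the target may be arbitrarily negative.

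### 3.2 Dimension of Convex Relaxations

Feldman, Perkins, and Vempala [7] and Feldman, Guzmán, and Vempala [8] derive dimension bounds for convex relaxations from statistical query lower bounds. Theorem 2 follows their principle that nearly uncorrelated instances defeat small convex programs. Their reductions use Lipschitz or range bounds on the losses, whereas Lemma 1 below permits unbounded losses and an exceptional set. Its proof uses rescaling in the manner of Forster [9], through a reweighting theorem of Cohen et al. [10].

For exact reductions from classification, Chornomaz, Moran, and Waknine [11] show that linear models are as succinct as general convex ones, up to one dimension. Theorems 1 and 3 show that KL approximation behaves differently. Related separations in classification compare adaptive statistical queries with nonadaptive queries [12] or with fixed features [13].

### 3.3 Polynomial Representations of Constraints

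Our upper bounds use the Chebyshev construction for intersections of halfspaces [14] and the construction of Beigel, Reingold, and Spielman [15]. Encoding parities by intersections of halfspaces is a known source of $2^{\Omega(\sqrt n)}$ statistical query bounds [16]. The masking step in Theorem 3 is inspired by conditional disclosure of secrets [17].

## 4 Design of Small Convex Lifts

A family has *degree $k$* if its features $\varphi$ are all multilinear monomials of degree at most $k$, with $\varphi_0=0$ and $\Theta=\mathbb R^d$. Its size is at most $(n+1)^k$.

### 4.1 Polynomial Logits

Equalities admit quadratic penalties that vanish on the target. Inequalities require penalties that are nearly constant over all feasible slacks, which raises the degree.

**Proposition 2.** *The logit family of degree $2$ has error zero on $\mathcal S(n,0,W)$. For $m\ge1$ and $0<\varepsilon\le1$, a logit family of degree $O(\sqrt{nW}\log(2mn/\varepsilon))$ has error at most $\varepsilon$ on $\mathcal S(n,m,W)$.*

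For constant $W$ and $\varepsilon$ and polynomial $m$, the size is $2^{\tilde O(\sqrt n)}$.

### 4.2 Softplus Parameterization

The next family is a deformed exponential family in the sense of Naudts [18], and a smooth version of sparsemax [19].

**Definition 3 (Softplus Family).** Let $\operatorname{sp}(t):=\log(1+e^t)$. Given features $\varphi$, set
$$\pi_\theta(x):=2^{-n-1}\operatorname{sp}\big(\langle\theta,\varphi(x)\rangle-\zeta(\theta)\big),$$
where $\zeta(\theta)$ is the unique real number for which these values sum to one.

**Theorem 1.** *Every softplus family is a fully supported convex lift. Moreover:*

1. *the family of degree $2$ has error at most $\log(2nW+2)$ on $\mathcal S(n,1,W)$;*
2. *for $m\ge1$, a family of degree $O(m\log(2m)\log(2nW))$ has error $O(m\log(2m)\log^2(2nW))$ on $\mathcal S(n,m,W)$.*

Softplus can assign mass nearly proportional to the positive part of the slack. The mass is then negligible outside the target and varies by only a polynomial factor inside it. Part 2 gives quasipolynomial size and polylogarithmic error for polylogarithmically many bounded inequalities.

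**Remark 2.** These bounds concern representation. An efficient sampler for either quadratic family would solve arbitrary feasible systems of binary equations, so none should be expected in general.

## 5 Lower Bounds

### 5.1 Merging Parameters

Our main tool averages parameters fitted to many targets into one parameter that serves a much larger set. Normalization then limits how good the original fits could have been.

**Definition 4 (Mixing Family).** Let $(S_g)$ be a finite family of nonempty subsets of $\mathcal Y$. Draw $g$ uniformly and then $x\sim U_{S_g}$. The family is *$\lambda$-mixing in $\mathcal Y$* if $x$ is uniform on $\mathcal Y$ and
$$\operatorname{Var}\big(\mathbb E[\psi(g)\mid x]\big)\le\lambda^2\operatorname{Var}\psi(g)\quad\text{for every real function }\psi.$$

**Lemma 1.** *Let $\pi$ be a convex lift of size $d$, and let $(S_g)$ be $\lambda$-mixing in $\mathcal Y\subseteq\mathcal X$. Let $\mathcal E$ be an event determined by $(g,x)$ with probability at least $1-\varepsilon$, and suppose $16(d+1)(\lambda+\varepsilon)\le1$. Then, for all $\theta_g\in\Theta$ and $V>0$,*
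$$\mathbb E\left[\mathbb I_{\mathcal E}\left(\log\frac1{V\pi_{\theta_g}(x)}\right)_+\right]\ge\frac16\log\frac{|\mathcal Y|}{2V}.\tag{1}$$
*In particular, if all $|S_g|=V$ and $16(d+1)\lambda\le1$, then*
$$\max_gD^\star(\pi,S_g)\ge\frac16\log\frac{|\mathcal Y|}{2V}-1.\tag{2}$$

We apply this lemma to affine codes. For a prime $q$ and $g=(G,\beta)\in\mathbb F_q^{t\times s}\times\mathbb F_q^t$, let
$$C_g:=\{(z',z'')\in\mathbb F_q^s\times\mathbb F_q^t\mid z''=Gz'+\beta\}.$$

**Lemma 2.** *For every nonempty finite set $L$ and every $B\ge1$, the sets $L\times C_{g_1}\times\dots\times C_{g_B}$ are $q^{-s/2}$-mixing in $L\times\mathbb F_q^{(s+t)B}$.*

### 5.2 Multidimensional Knapsack

Embedding these codes in packing problems gives a bound for every convex lift.

**Theorem 2.** *There is $c>0$ such that, for all large $n$ and every convex lift $\pi$ of size $2\le d\le2^{c\sqrt n}$, some instance*
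$$\max\Big\{\sum_ix_i\ \Big|\ Ax\le b,\ x\in\mathcal X\Big\}$$
*with at most $n/4$ constraints and weights in $\{0,1,2\}$ has an optimal set $S$ with*
$$D^\star(\pi,S)\ge\frac{cn}{\log d}.$$

Convexity is responsible for this cost. The family $\pi_{A,b}(x)\propto\exp(-\|(Ax-b)_+\|_1)$, with $n$ rows of real parameters, has $O(n^2)$ parameters and error zero on all these sets.

### 5.3 A Single Inequality

For logit families, one inequality is almost as costly as many.

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and every logit family $\pi$ of size $2\le d\le2^{c\sqrt n}$, some $S\in\mathcal S(n,1,1)$ satisfies*
$$D^\star(\pi,S)\ge\frac{cn}{(\log d)^{3/2}}.$$
*The equalities defining $S$ have coefficients polynomial in $n$.*

In the construction, the equalities force part of the solution into a code $C_g$ unless a linear form $u$ vanishes. The inequality $u^2\ge1$ excludes that case. A logit family that fits the feasible points must also give substantial mass to infeasible points with $u=0$. There the auxiliary variables carry no information about the code, and Lemma 1 applies.

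The next lemma supplies the passage to $u=0$. For even $T$, let $\mathcal A:=\{0,1\}^{T/2}\times\{0,-1\}^{T/2}$. Draw $(a,y)$ uniformly from $\mathcal A\times\{0,1\}^T$, and set $u:=\langle a,y\rangle$.

**Lemma 3.** *Let $F(a,y)$ be a real matrix of rank at most $\rho$, and let $0<\eta<1$ satisfy $4(\rho/\eta)^2\le2^{T/2}$. There is an event $\mathcal E$ of probability at least $1-2\eta$ such that*
$$\mathbb E[F_+\mathbb I_{\mathcal E}]\le3\,\mathbb E\big[|F|\,\mathbb I(u\text{ odd})\big]+\mathbb E F_-.$$

The logarithmic error of the softplus family has the best possible order at polynomial size.

**Theorem 4.** *For every $C$ there is $c>0$ such that, for all large $n$, every convex lift of size at most $n^C$ has error at least $c\log n$ on some $S\in\mathcal S(n,1,1)$.*

These lower bounds do not depend on tied optima or on the use of tail references.

**Corollary 1.** *With smaller constants, Theorems 2–4 also hold when $U_S$ is replaced by the Boltzmann reference at temperature $n$ of a program with the same constraints, a linear objective, and a unique optimum.*

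Here the Boltzmann reference at temperature $\tau$ gives each feasible point mass proportional to $e^{-\mathrm{cost}/\tau}$.

## 6 Conclusion

The size of a convex lift depends on both the inequalities and the function that turns scores into probabilities. For multidimensional knapsack, polynomial logits have essentially the best exponent. For one inequality, softplus is exponentially smaller than every logit family. The formulation also matters: appending binary slack variables turns all inequalities into equalities, after which quadratic logits have error zero on the enlarged space. Our bounds therefore measure the cost of lifting only the given decision variables.

Two questions remain. First, Theorem 1 treats tail references, and we do not know whether Boltzmann references with one inequality admit a polynomial-size convex lift with logarithmic error. Second, for two inequalities our construction has quasipolynomial size, and polynomial size may be possible.

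## Appendix A: Mathematical Proofs

### A.1 Preliminary Facts

*Positive and negative parts.* Let $\mu$ be a distribution on $\mathcal X$, let $V\ge|S|$, and put $f(x):=\log(1/(V\mu(x)))$. Then
$$\frac1V\sum_{x\in\mathcal X}f_-(x)\le\frac1e,\qquad\frac1V\sum_{x\in S}f_+(x)\le\mathrm{KL}(U_S\|\mu)+\frac1e.\tag{3}$$
The first bound follows from $\log t\le t/e$. The left side of the second is non-increasing in $V$, and at $V=|S|$ we have $\mathrm{KL}(U_S\|\mu)=V^{-1}\sum_S(f_+-f_-)$.

*Domination.* If distributions $\mathbb P,\mathbb Q$ satisfy $\mathbb P\ge\gamma\mathbb Q$ with $0<\gamma<1$, then
$$\mathrm{KL}(\mathbb P\|\mu)\ge\gamma\,\mathrm{KL}(\mathbb Q\|\mu)-\log2.\tag{4}$$
Indeed, write $\mathbb P=\gamma\mathbb Q+(1-\gamma)\mathbb Q'$. Cross-entropy is linear in $\mathbb P$, and the entropy of this mixture exceeds the weighted average entropy by at most $\log2$.

*Reweighting.* By [10, Lemma 1], for any $N\times k$ matrix and any $\gamma>0$, one can multiply at most $k/\gamma$ rows by factors in $[0,1]$ so that all leverage scores are at most $\gamma$. These scores are the squared row norms of a matrix whose columns form an orthonormal basis of the column space.

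Take $\gamma=k/(\eta N)$ and multiply that basis by $\sqrt N$. For vectors $\xi_i\in\mathbb R^k$ with a uniform index $i$, we obtain weights $\alpha_i\in[0,1]$, a matrix $\Phi$, and vectors $v_i$ such that
$$\Pr(\alpha_i\ne1)\le\eta,\qquad\alpha_i\xi_i=\Phi v_i,\qquad\mathbb E\,v_iv_i^\top=I,\qquad\|v_i\|^2\le k/\eta.\tag{5}$$

*Products of bits.* For binary variables, the equation
$$x_1+x_2=2\xi+\xi'\tag{6}$$
has exactly one solution $(\xi,\xi')$ for each $(x_1,x_2)$, and in it $\xi=x_1x_2$.

### A.2 Proof of Proposition 1

The objective is the average of $-\log\pi_\theta(x)$ over $S$, up to a constant. This proves sufficiency. Every singleton is a target set, which proves necessity. Finally, Jensen's inequality gives
$$\pi_\theta(S)=\mathbb E_{U_S}[\pi_\theta/U_S]\ge e^{-D},\qquad1+\chi^2(U_S\|\pi_\theta)=\mathbb E_{U_S}[U_S/\pi_\theta]\ge e^D.\qquad\square$$

### A.3 Proof of Proposition 2

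For $m=0$, the distributions proportional to $\exp(-\mu\|A'x-b'\|^2)$ converge to $U_S$ as $\mu\to\infty$.

For $m\ge1$, lower each $b_j$ to $\max_x\langle A_j,x\rangle$ if it exceeds this value. The set $S$ is unchanged. Since it is nonempty, the slacks $\delta_j(x):=b_j-\langle A_j,x\rangle$ satisfy $|\delta_j|\le R:=nW$.

Let $\mu:=n+\log(2/\varepsilon)$, and let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. Define
$$\psi(x):=\frac{\varepsilon}{2m}\sum_j\mathrm{Ch}_k\big(1-2\delta_j(x)/R\big)^2+\mu\|A'x-b'\|^2.$$
On $S$ we have $0\le\psi\le\varepsilon/2$. If $\delta_j\le-1$, then
$$\mathrm{Ch}_k(1-2\delta_j/R)\ge\tfrac12\big(1+2/\sqrt R\big)^k\ge\tfrac12\,3^{k/\sqrt R}.$$
Thus some $k=O(\sqrt R\log(2mn/\varepsilon))$ ensures $\psi\ge\mu$ outside $S$. It follows that $\sum_xe^{-\psi(x)}\le|S|(1+\varepsilon/2)$. The distribution $\pi_\theta\propto e^{-\psi}$ therefore satisfies $U_S\le e^\varepsilon\pi_\theta$. $\square$

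### A.4 Proof of Theorem 1

Softplus is positive, increasing, and convex. It is also log-concave, because $\operatorname{sp}\cdot\operatorname{sp}''\le(\operatorname{sp}')^2$ reduces to $\log(1+e^t)\le e^t$. The epigraph of $\zeta$ is the convex set
$$\Big\{(\theta,z)\ \Big|\ \sum_x\operatorname{sp}(\langle\theta,\varphi(x)\rangle-z)\le2^{n+1}\Big\}.$$
Hence $\langle\theta,\varphi(x)\rangle-\zeta(\theta)$ is concave. Composing it with the increasing concave function $\log\operatorname{sp}$ proves the first claim.

Suppose that a function $p$ in the span of the features satisfies
$$1\le p\le\Gamma\ \text{ on }S,\qquad p\le0\ \text{ outside }S.\tag{7}$$
Choose $\theta$ with $\langle\theta,\varphi\rangle=2^np/\sum_Sp$. Since $t_+\le\operatorname{sp}(t)\le t_++\log2$, we get $\sum_x\operatorname{sp}(\langle\theta,\varphi(x)\rangle)<2^{n+1}$, so $\zeta(\theta)<0$. Consequently $\pi_\theta(x)\ge1/(2\Gamma|S|)$ on $S$, and the error is at most $\log(2\Gamma)$.

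Normalize the slacks as in Section A.3. For part 1, condition (7) holds with $\Gamma=nW+1$ and $p=1+\delta_1-\Gamma\|A'x-b'\|^2$.

For part 2 we follow [15]. Put $v_j:=2\delta_j+1$, $k:=\lceil\log_2(2nW+1)\rceil$, and $P(v):=\prod_{i=0}^k(v+2^i)$. For $1\le v\le2^k$, some $i\le k$ has $v\le2^i<2v$, and therefore $|P(-v)|\le P(v)/3$. Let $\ell$ be the least even integer with $3^\ell\ge2m$, and define
$$p_0:=\prod_jP(v_j)^\ell-\sum_jP(-v_j)^\ell\prod_{i\ne j}P(v_i)^\ell.$$

If all inequalities hold, then $p_0$ lies between half of the first product and the whole product. Hence $1\le p_0\le\Gamma:=2^{(k+1)^2m\ell}$. If inequality $j$ fails, then the $j$th subtracted term is at least the first product. The other subtracted terms are nonnegative, so $p_0\le0$. Thus $p=p_0-\Gamma\|A'x-b'\|^2$ satisfies (7) and has degree at most $m\ell(k+1)$. $\square$

### A.5 Proof of Lemma 1

Apply (5) to $\xi_g=(1,\theta_g)$ with $\eta=1/2$. Then $\mathbb E\alpha_g\ge1/2$ and $\|v_g\|^2\le\kappa:=2(d+1)$. Define
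$$\bar\theta:=\frac{\mathbb E[\alpha_g\theta_g]}{\mathbb E\alpha_g}\in\Theta,\qquad r(x):=\mathbb E[\mathbb I_{\mathcal E}v_g\mid x]-\mathbb Ev_g,\qquad Q(x):=\mathbb E[\mathbb I_{\mathcal E}v_gv_g^\top\mid x].$$
Apply the mixing inequality to each entry of $v_g$ and $v_gv_g^\top$, and bound the contribution of $\mathcal E^c$ separately. This gives
$$\mathbb E\|r(x)\|\le\sqrt\kappa(\lambda+\varepsilon),\qquad\mathbb E\|Q(x)-I\|_F\le\kappa(\lambda+\varepsilon).$$
Since $2\kappa(\lambda+\varepsilon)\le1/4$, Markov's inequality shows that
$$\mathcal Y':=\big\{x\in\mathcal Y\ \big|\ \sqrt\kappa\|r(x)\|+\|Q(x)-I\|_F\le\tfrac12\big\}$$
contains at least half of $\mathcal Y$.

Fix $x\in\mathcal Y'$. Then $Q=Q(x)$ is invertible, and
$$|\langle v_g,Q^{-1}r(x)\rangle|\le\frac{1/2-\|Q-I\|_F}{1-\|Q-I\|_F}\le\frac12.$$
The definitions also give $\mathbb E[\mathbb I_{\mathcal E}(1-\langle v_g,Q^{-1}r(x)\rangle)v_g\mid x]=\mathbb Ev_g$. Multiplying by $\Phi$ shows that the weights
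$$\omega_x(g):=\mathbb I_{\mathcal E}\big(1-\langle v_g,Q^{-1}r(x)\rangle\big)\frac{\alpha_g}{\mathbb E\alpha_g}\in[0,3]$$
satisfy $\mathbb E[\omega_x(g)(1,\theta_g)\mid x]=(1,\bar\theta)$. They therefore represent the same point $\bar\theta$ as a convex combination for every $x\in\mathcal Y'$.

The function $f(\theta,x):=\log(1/(V\pi_\theta(x)))$ is convex in $\theta$, so
$$f(\bar\theta,x)\le3\,\mathbb E[\mathbb I_{\mathcal E}f_+(\theta_g,x)\mid x]\qquad(x\in\mathcal Y').$$
Average over $\mathcal Y'$. By Jensen's inequality and $\pi_{\bar\theta}(\mathcal Y')\le1$, the left side averages to at least $\log(|\mathcal Y'|/V)$. The right side averages to at most $6\,\mathbb E[\mathbb I_{\mathcal E}f_+]$. This proves (1). For (2), take $\mathcal E$ to be the whole space, choose nearly optimal parameters $\theta_g$, and apply (3). $\square$

### A.6 Proof of Lemma 2

The point is uniform because each $\beta$ is uniform. Let $\omega:=e^{2\pi i/q}$. In one block,
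$$\mathbb E\big[\omega^{\langle\xi',z'\rangle+\langle\xi'',z''\rangle}\mid g\big]=\omega^{\langle\xi'',\beta\rangle}\,\mathbb I(\xi'+G^\top\xi''=0).$$
These functions of $g$ are pairwise orthogonal. For distinct $\xi''$ this follows by averaging over $\beta$, and otherwise their supports are disjoint. The squared norm is $q^{-s}$ when $\xi''\ne0$, and zero when $\xi''=0\ne\xi'$.

Products over independent blocks remain orthogonal, and each nontrivial product has squared norm at most $q^{-s}$. Thus conditional expectation given $(g_1,\dots,g_B)$ has norm at most $q^{-s/2}$ on mean-zero functions. The same holds for its adjoint, which is the required inequality. The coordinate in $L$ is independent of all other variables and has no effect. $\square$

### A.7 Proof of Theorem 2

Use codes with $q=2$ and $s=t=\lceil2\log_2(16(d+1))\rceil$. Put $r:=2s$ and $B:=\lfloor n/(40r^2)\rfloor$. For small $c$ and large $n$, we have $B\ge1$. We build $B$ disjoint blocks, each encoding a vector $y\in\{0,1\}^r$.

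A block has one group of items for each pair $(i,j)\in[1:r]^2$. The items in this group are the assignments to $(y_i,y_j)$, so there are four if $i\ne j$ and two if $i=j$. Allow at most one item from each group. For each item with $i\ne j$, add two conflict constraints that exclude the contradictory items in groups $(i,i)$ and $(j,j)$. This uses at most $9r^2$ constraints. A feasible selection has at most $r^2$ items, and selections of exactly $r^2$ items correspond bijectively to vectors $y$.

Each equation of $C_g$ prescribes the parity of $\sum_{i\in J}y_i$ for a nonempty set $J$. For every $k\in[0:|J|]$ of the wrong parity, fix $\bar y\in\{0,1\}^J$ with $k$ ones and impose
$$\sum_{i,j\in J}\big[1-(y_i-\bar y_i)(y_j-\bar y_j)\big]\le|J|^2-1.$$
Here each bracket is read as a weight in $\{0,1,2\}$ on the corresponding item of group $(i,j)$. On full selections, this packing constraint says exactly that $(\sum_Jy_i-k)^2\ge1$. There are at most $s(r+1)\le r^2$ such constraints. Together they admit precisely the full selections with $y\in C_g$.

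The blocks use at most $4Br^2\le n$ items and $10Br^2\le n/4$ constraints. Give all remaining items weight zero, so that every optimum selects them. Under an encoding that does not depend on the codes, the optimal set is $C_{g_1}\times\dots\times C_{g_B}$. Lemma 2 and (2), with $|\mathcal Y|=2^{2sB}$ and $V=2^{sB}$, yield an instance with error at least $\frac16(sB-1)\log2-1$. Since $sB\ge n/(320s)$ and $s=O(\log d)$, the theorem follows. $\square$

### A.8 Proof of Lemma 3

The matrix $((-1)^u)_{a,y}$ is a Hadamard matrix and has operator norm $2^{T/2}$. A matrix $J$ of rank at most $k$ has nuclear norm at most $\sqrt k\|J\|_F$. Hence
$$|\mathbb E(-1)^uJ|\le\sqrt k\,2^{-T/2}(\mathbb EJ^2)^{1/2}.\tag{8}$$

Factor $F(a,y)=\langle\xi_a,\xi'_y\rangle$ in $\mathbb R^\rho$, and apply (5) to both collections of vectors. Let
$$\tilde F(a,y):=\alpha_a\alpha'_yF(a,y),\qquad\mathcal E:=\{\alpha_a=\alpha'_y=1\},\qquad\Lambda:=\rho/\eta.$$
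Then $\Pr(\mathcal E)\ge1-2\eta$, and $\tilde F=v_a^\top Zv'_y$ for some matrix $Z$. By (5), the number $\nu:=(\mathbb E\tilde F^2)^{1/2}$ equals $\|Z\|_F$, and $|\tilde F|\le\Lambda\nu$ everywhere.

Write $\Delta:=\mathbb E[|F|\,\mathbb I(u\text{ odd})]$. The entrywise square of $\tilde F$ has rank at most $\rho^2$, so (8) gives
$$|\mathbb E(-1)^u\tilde F^2|\le\rho\Lambda2^{-T/2}\nu^2\le\nu^2/4.$$
Consequently $\nu^2/4\le\mathbb E[\tilde F^2\,\mathbb I(u\text{ odd})]\le\Lambda\nu\Delta$, and so $\nu\le4\Lambda\Delta$. Applying (8) to $\tilde F$ now gives $|\mathbb E(-1)^u\tilde F|\le\Delta$. Therefore
$$\mathbb E\tilde F=\mathbb E(-1)^u\tilde F+2\,\mathbb E[\tilde F\,\mathbb I(u\text{ odd})]\le3\Delta.$$
Finally, $\mathbb E[F_+\mathbb I_{\mathcal E}]\le\mathbb E\tilde F_+=\mathbb E\tilde F+\mathbb E\tilde F_-\le3\Delta+\mathbb EF_-$. $\square$

### A.9 Proof of Theorem 3

**Parameters.** Let $T_0$ be a large absolute constant and $c_1$ a small one. Let $T$ be the least even integer that is at least $\max\{T_0,16\log_2(d+2)\}$, and let $q\in(n,2n]$ be prime. Set
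$$s:=\Big\lfloor\frac{c_1n}{T\log n}\Big\rfloor,\qquad M:=10s^2qT,\qquad N:=20sTM,\qquad\eta:=2^{-T/8}.$$
For small $c$ and large $n$, we have $4T^2\le c_1n$, and hence
$$s\log q\ge\frac{c_1n}{2T}\ge2T.\tag{9}$$
Use codes with $t=s$, and identify $\mathbb F_q$ with $[0:q-1]$. Define the integer vector $R_g(z):=Gz'+\beta-z''$. For $z\in C_g$, the vector $w:=R_g(z)/q$ belongs to $[0:sq]^s$.

**Instances.** The decision variables are
$$y\in\{0,1\}^T,\quad z\in[0:q-1]^{2s},\quad Y\in[1:M+sq]^{s\times T},\quad\sigma\in[-2N:2N]^s.$$
An instance $\mathcal I=(a,g,h)$, with $a\in\mathcal A$ and $h\in[1-TM:N+TM]^s$, imposes
$$q(Ya+\sigma-h)=u\,R_g(z),\qquad u^2\ge1,\qquad\text{where }u=\langle a,y\rangle.\tag{10}$$

Encode each integer variable by the binary expansions of its distances to the two ends of its range, with an equation fixing their sum. Using (6), add all ordered products $y_iy_j$ and all products of $y_i$ with a bit of $z$. This takes $O(sT\log n+T^2)$ bits, which is at most $n$ for small $c_1$. Fix the unused bits to zero.

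The encoding is injective and independent of $\mathcal I$, and its image is defined by linear equations. We identify $x$ with $(y,z,Y,\sigma)$. In these bits, (10) consists of linear equations with polynomial coefficients and one inequality with coefficients in $\{0,\pm1\}$. Let $S_{\mathcal I}$ be its solution set.

Every solution has $0<|u|<q$, which forces $z\in C_g$ and
$$\sigma=h-Ya+uw.\tag{11}$$
Conversely, (11) always gives $\|\sigma\|_\infty\le N+4TM\le2N$. Thus $S_{\mathcal I}$ corresponds exactly to the triples $(y,z,Y)$ with $u\ne0$ and $z\in C_g$. Its size is at most
$$V:=2^Tq^s(M+sq)^{sT}.$$
Let $K$ exceed $D^\star(\pi,S_{\mathcal I})$ for every nonempty $S_{\mathcal I}$. Choose $\theta_{\mathcal I}$ with divergence at most $K$, making an arbitrary choice if the set is empty. Put $f:=\log(1/(V\pi_{\theta_{\mathcal I}}(x)))$.

**Three distributions on pairs $(\mathcal I,x)$.** Draw $a,y,g$ independently and uniformly, and then draw $z\sim U_{C_g}$. Under the distribution $\mathsf R$, also draw independent uniform $\Sigma\in[1:M]^{s\times T}$ and $\sigma\in[1:N]^s$, and set
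$$Y:=\Sigma+wy^\top,\qquad h:=\Sigma a+\sigma.$$
These choices satisfy (11). Under $\mathsf R^\pm$, instead draw $(Y,h)$ independently of $(a,y,g,z)$ and uniformly from
$$\begin{aligned}\mathcal B^+&:=[1:M+sq]^{s\times T}\times[1-TM:N+TM]^s,\\ \mathcal B^-&:=[1+sq:M]^{s\times T}\times[1+TM:N-TM]^s,\end{aligned}$$
respectively, and define $\sigma$ by (11).

For fixed $(a,y,g,z)$, the map $(\Sigma,\sigma)\mapsto(Y,h)$ is injective. Its image contains $\mathcal B^-$ and lies in $\mathcal B^+$. The choices of $M$ and $N$ give $|\mathcal B^+|\le e^{0.2}M^{sT}N^s$ and $|\mathcal B^-|\ge0.81M^{sT}N^s$. Hence
$$\tfrac12\mathsf R^-\le\mathsf R\le2\mathsf R^+.\tag{12}$$

**Passage to infeasible points.** Under $\mathsf R^+$ and given $\mathcal I$, the point $x$ is uniform on $V$ points, and those with $u\ne0$ form $S_{\mathcal I}$. By (3) and (12),
$$\mathbb E_{\mathsf R}\big[3|f|\,\mathbb I(u\text{ odd})+f_-\big]\le2(3K+7/e)\le6(K+1).$$

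Under $\mathsf R$, condition on $(g,z,\Sigma,\sigma)$. The pair $(a,y)$ remains uniform, the instance depends only on $a$, and $x$ depends only on $y$. Since $\pi$ is a logit family, $f$ is now a matrix in $(a,y)$ of rank at most $d+2\le2^{T/16}$. Lemma 3 applies because $T\ge16$. Averaging over the conditioning gives an event $\mathcal E$ with
$$\mathsf R(\mathcal E^c)\le2\eta,\qquad\mathbb E_{\mathsf R}[f_+\mathbb I_{\mathcal E}]\le6(K+1).\tag{13}$$
This event is determined by $(\mathcal I,x)$, since $\Sigma=Y-wy^\top$.

The variable $u$ is the difference of two independent $\mathrm{Bin}(T/2,1/4)$ variables. By Chebyshev's inequality, each lies with probability at least $5/8$ in a fixed set of at most $2\sqrt T$ integers. Cauchy-Schwarz then gives $\Pr(u=0)\ge1/(6\sqrt T)$. Therefore $\mathsf Q:=\mathsf R^-(\,\cdot\mid u=0)$ satisfies $\mathsf Q\le12\sqrt T\,\mathsf R$. By (13) and two applications of Markov's inequality, we can fix $(a,h)$ of positive $\mathsf Q$-probability such that
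$$\mathsf Q(\mathcal E^c\mid a,h)\le72\sqrt T\eta,\qquad\mathbb E_{\mathsf Q}[f_+\mathbb I_{\mathcal E}\mid a,h]\le216\sqrt T(K+1).\tag{14}$$

**Merging the codes.** When $u=0$, equation (11) no longer involves $w$. Under $\mathsf Q(\,\cdot\mid a,h)$, the index $g$ is uniform and $z\sim U_{C_g}$. Independently of both, $(y,Y,\sigma)$ is uniform on
$$L:=\{(y,Y,h-Ya)\mid\langle a,y\rangle=0,\ Y\in[1+sq:M]^{s\times T}\}.$$
By Lemma 2, the sets $L\times C_g$ are $q^{-s/2}$-mixing in $\mathcal Y:=L\times\mathbb F_q^{2s}$, which our encoding places in $\mathcal X$. Counting only $y=0$ gives
$$\frac{|\mathcal Y|}{2V}\ge2^{-T-1}q^s\Big(\frac{M-sq}{M+sq}\Big)^{sT}\ge2^{-T-2}q^s\ge q^{s/2},$$
where the last step uses (9). For large $T_0$, we also have
$$16(d+1)\big(q^{-s/2}+72\sqrt T\eta\big)\le16\cdot2^{T/16}\big(2^{-T}+72\sqrt T\,2^{-T/8}\big)\le1.$$
Apply (1) with $\theta_g=\theta_{(a,g,h)}$. Together with (14) and (9), it yields
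$$216\sqrt T(K+1)\ge\frac{s\log q}{12}\ge\frac{c_1n}{24T}.$$
Since $T=O(\log d)$ and $n/T^{3/2}\ge n^{1/4}$, we conclude that $K=\Omega(n/(\log d)^{3/2})$. Letting $K$ decrease to the largest error completes the proof. $\square$

### A.10 Proof of Theorem 4

Let $C_0$ be a large absolute constant, and let $\kappa\ge8$ be an integer to be chosen in terms of $C$. Set
$$t:=\Big\lfloor\frac{\log n}{C_0\kappa\log\kappa}\Big\rfloor,\qquad r:=\kappa^2t,\qquad k:=2\kappa t,\qquad s:=r-t.$$
Use binary codes $C_g\subseteq\{0,1\}^r$. The $j$th equation has the form $w_j(y):=\sum_{i\in J_j}y_i\equiv\beta_j\pmod2$.

Call $\{w\in\mathbb Z:\ |2w-|J_j||<k\}$ the $j$th *window*. It contains at most $k$ consecutive integers. Let $\chi_j$ be the polynomial of least degree that equals $(w-\beta_j)\bmod2$ on this window, and define
$$p(y):=\sum_{j=1}^t\chi_j(w_j)^2\big(k^2-(2w_j-|J_j|)^2\big),\qquad S_g:=\{y\mid p(y)\le0\}.$$

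Every summand is nonpositive on $C_g$, so $C_g\subseteq S_g$. If $y\notin C_g$ and all $w_j$ lie in their windows, then $p(y)\ge1$. Hoeffding's inequality therefore gives
$$|S_g\setminus C_g|\le2^r\cdot2te^{-k^2/(2r)}=2^r\cdot2te^{-2t}\le2^{r-t}=|C_g|.$$
In particular, $U_{S_g}\ge U_{C_g}/2$.

We next encode $S_g$ as a target set. Newton's forward difference formula shows that $\chi_j$ takes integer values on $\mathbb Z$, with $|\chi_j(w_j)|\le2^k\binom{r+k}{k}=\kappa^{O(k)}$. Thus $p$ is integer-valued, has degree at most $2k$, and is bounded in absolute value by $\kappa^{O(k)}$ on the cube. By Möbius inversion, its multilinear coefficients are integers bounded by some $\Gamma=\kappa^{O(k)}$ that does not depend on $g$.

There are at most $(er/2k)^{2k}=\kappa^{O(k)}$ monomials of degree at most $2k$. Introduce all of them through (6), and make $\Gamma$ copies of each through equalities. The condition $p\le0$ becomes one inequality with coefficients in $\{0,\pm1\}$. For large $C_0$, this uses $\kappa^{O(k)}\le n$ bits, and we fix the rest to zero. The encoding is independent of $g$.

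For large $n$, we have $s\ge\kappa\log n/(4C_0\log\kappa)$. Choose $\kappa$ so that $2^{s/2}\ge16(n^C+1)$. Lemma 2 and (2) give a code with $D^\star(\pi,C_g)\ge\frac16(t-1)\log2-1$. By (4),
$$D^\star(\pi,S_g)\ge\tfrac12D^\star(\pi,C_g)-\log2\ge c\log n$$
for some $c>0$ depending only on $C$. $\square$

### A.11 Proof of Corollary 1

Let $S$ be the set supplied by the relevant theorem, and fix $x^\ast\in S$. Let $\mathbb P$ denote the Boltzmann reference at temperature $n$ for the objective chosen below.

For Theorems 3 and 4, minimize the Hamming distance to $x^\ast$ over $S$. This objective is linear and has a unique optimum. The Boltzmann weights differ by a factor of at most $e$, so $\mathbb P\ge U_S/e$.

For Theorem 2, give item $i$ profit $n^3+x_i^\ast$. The unique optimum is again $x^\ast$. After rescaling, the Boltzmann weights lie in $[1,e]$ on $S$ and sum to at most $2^ne^{1-n^2}$ elsewhere. Hence $\mathbb P\ge U_S/3$ for large $n$.

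In both cases, (4) gives $\inf_\theta\mathrm{KL}(\mathbb P\|\pi_\theta)\ge D^\star(\pi,S)/3-\log2$. $\square$
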